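# A full description of polytopes related to both the lowest and the highest nonzero rows of an assignment matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-Ameur, Glorieux and Neto described the convex hull of the $k\times n$ assignment matrices appended with the index $h$ of their lowest nonzero row. They left open the case where the index $g$ of the highest nonzero row is appended too. We give a finite, though redundant, linear description of that polytope. More generally, $h$ may be the sum of the $p$ smallest assigned values and $g$ the sum of the $q$ largest. We deduce polynomial-time separation and an extended formulation with at most $16nk$ inequalities, which is optimal up to a constant factor. For $p=q=1$, $n\ge4$ and $k\ge3$, the polytope has $2^{\Theta(nk)}$ facets, some of which need coefficients of $\Theta(k\log n)$ bits. For $p=q=1$ and suitable $n$ and $k$, the facets through a face reproduce the vertices of any given rational polytope.

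## 1 Introduction and motivations

Let $n,k\ge2$, and suppose that an optimization problem assigns to each of $n$ items a value $z^i\in[\![1,k]\!]$. The assignment matrix $y(z)$ has $y^i_l=1$ if $z^i=l$ and $y^i_l=0$ otherwise. These matrices are the vertices of
$$\Delta=\Big\{y\in\mathbb R_+^{nk}\ \Big|\ \sum_{l=1}^k y^i_l=1,\ \forall i\Big\}.$$
We use capital letters for tail sums, as in $Y^i_l=\sum_{m\ge l}y^i_m$, and write $t^+=\max(t,0)$.

For $p,q\in[\![1,n]\!]$, let $h_p(z)$ be the sum of the $p$ smallest entries of $z$, and $g_q(z)$ the sum of the $q$ largest. We study
$$R_{p,q}=\mathrm{Conv}\big\{(y(z),h_p(z),g_q(z))\ \big|\ z\in[\![1,k]\!]^n\big\}.$$
In $R=R_{1,1}$, the last two coordinates $h$ and $g$ are the indices of the lowest and highest nonzero rows.

Both indices are needed in frequency assignment when some frequencies are unavailable, since the occupied band can then no longer be shifted to start at 1. Its span is $g-h$ and its centre is $(h+g)/2$. In scheduling, $g_q$ interpolates between the makespan and the total completion time. A median completion time is a linear function on a suitable $R_{p,q}$.

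The main theorem of Ben-Ameur, Glorieux and Neto [3] concerns the projection $P$ of $R$ on $(y,h)$. It states that $P$ is defined by $y\in\Delta$ and
$$t-\sum_{i,l}(t-l)^+y^i_l\ \le\ h\ \le\ \sum_{l=1}^kY^{i_l}_l,\qquad\forall t\in[\![1,k]\!],\ \forall i_1,\dots,i_k\in[\![1,n]\!].\tag{1}$$
The projection $P'$ on $(y,g)$ is symmetric, and the journal version [4] adds compact extended formulations. The conclusion of [3] proposes the study of $R$ and notes that further inequalities are needed. For example, with $n=3$ and $k=2$, the point $y^i_l=\frac12$, $h=1$, $g=\frac32$ projects into $P$ and $P'$ but violates the valid inequality $\sum_{i,l}ly^i_l\le h+2g$. To our knowledge, no description of $R$ has been given since.

Balas's theorem [2], with one block for each value of $(h,g)$, gives an extended formulation of $R$ of size $O(nk^3)$. Anderson et al. [1] convexify maxima of affine functions over products of simplices, but $\min_i z^i+\max_i z^i$ is neither convex nor concave for $n\ge3$. In probabilistic terms, (1) gives the sharp bounds on an expected minimum under given marginals (see Lai and Robbins [7]). Lin, Sun and Wang [8] treat an arbitrary single order statistic. Our subject is the joint behaviour of two statistics and the facets it creates.

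Section 2 describes $R_{p,q}$. Section 3 gives a formulation of size $O(nk)$ and a separation algorithm. Section 4 shows that the facets of $R$ are necessarily much more complicated than (1). Section 5 treats variants, and Section 6 concludes.

## 2 A full description of $R_{p,q}$

On $\Delta$, a constant can be absorbed into the coefficients of $y$. Every inequality can therefore be written as
$$\langle\lambda,y\rangle\le ah+bg.\tag{2}$$

Let $\Lambda_{p,q}$ be the set of all $(\alpha,\beta,a,b)\in\mathbb R^{nk}\times\mathbb R^{nk}\times\mathbb R_+^2$ such that
$$0\le\alpha^i_l-\alpha^i_{l-1}\le b,\qquad 0\le\beta^i_l-\beta^i_{l-1}\le b,\qquad\forall i,\ \forall l\ge2,\tag{3}$$
$$\sum_{i\notin S}\alpha^i_l+\sum_{i\in S}\beta^i_l\le bql,\qquad\forall l,\ \forall S\subseteq[\![1,n]\!]\text{ with }|S|=p.\tag{4}$$
Such arrays can be built row by row, since repeating the previous row is always allowed. To each element of $\Lambda_{p,q}$ we attach the inequality
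$$\sum_{i,l}\min(\alpha^i_l,\ \beta^i_l+al)\,y^i_l\le ah+bg.\tag{5}$$
The minimum in the coefficients is in the spirit of disjunctive cuts [2].

Put $N=2n^2k^4(2n^2)^k$. Let $L_{p,q}$ be the set of points of $\Delta\times\mathbb R^2$ that satisfy (5) for all *integer* elements of $\Lambda_{p,q}$ with entries in $[-N,N]$.

Reversing the order of the rows gives the affine bijection
$$\mu(y,h,g)=\big(\bar y,\ q(k+1)-g,\ p(k+1)-h\big),\qquad\bar y^i_l=y^i_{k+1-l},$$
which maps $R_{p,q}$ onto $R_{q,p}$. Our candidate description is
$$\tilde R_{p,q}=L_{p,q}\cap\mu^{-1}(L_{q,p}).$$

For $p=q=1$, the two families in (1) are boundary cases of (5). The first comes from $(a,b)=(1,0)$, $\alpha^i_l=t/n$ and $\beta^i_l=t/n-t$. The second comes, after reversal, from $(a,b)=(0,1)$ and $\alpha^i_l=\beta^i_l=|\{m\le l: i_m=i\}|$.

We will use two standard formulas (see [10] for the second):
$$h_p(z)=\min_{|S|=p}\sum_{i\in S}z^i,\qquad g_q(z)=\min_{l\in[\![1,k]\!]}\Big(ql+\sum_i(z^i-l)^+\Big).\tag{6}$$

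**Lemma 1** *Inequality (5) is valid for $R_{p,q}$ for every element of $\Lambda_{p,q}$. Hence $R_{p,q}\subseteq\tilde R_{p,q}$.*

*Proof.* Fix $z$, and let $S$ and $l$ attain the minima in (6). By (3), $\alpha^i_{z^i}\le\alpha^i_l+b(z^i-l)^+$, and likewise for $\beta$. The left side of (5) at $y(z)$ is therefore at most
$$\sum_{i\notin S}\alpha^i_l+\sum_{i\in S}\beta^i_l+a\sum_{i\in S}z^i+b\sum_i(z^i-l)^+.$$
By (4), this is at most $ah_p(z)+bg_q(z)$. □

For the converse, we sort the valid inequalities by the signs of $a$ and $b$.

**Lemma 2** *Let (2) be valid for $R_{p,q}$, with $a,b\ge0$. Then there exists $(\alpha,\beta,a,b)\in\Lambda_{p,q}$ such that*
$$\lambda^i_l\le\alpha^i_l,\qquad\lambda^i_l\le\beta^i_l+al,\qquad\forall i,l.\tag{7}$$

*Proof.* Define
$$\alpha^i_l=\max_{m\in[\![1,k]\!]}\big(\lambda^i_m-b(m-l)^+\big),\qquad\beta^i_l=\max_{m\in[\![1,k]\!]}\big(\lambda^i_m-am-b(m-l)^+\big).$$
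The choice $m=l$ gives (7). When $l$ increases by 1, every term in the maxima increases by 0 or $b$, which gives (3).

Now fix $l$ and $S$. Let $z^i$ attain the maximum defining $\beta^i_l$ if $i\in S$, and the one defining $\alpha^i_l$ otherwise. The left side of (4) equals
$$\langle\lambda,y(z)\rangle-a\sum_{i\in S}z^i-b\sum_i(z^i-l)^+.$$
Since $\langle\lambda,y(z)\rangle\le ah_p(z)+bg_q(z)$, formulas (6) bound it by $bql$. □

**Lemma 3** *Every point of $L_{p,q}$ satisfies every valid inequality (2) with $a,b\ge0$.*

*Proof.* Condition (4) holds if and only if there are numbers $\sigma^i_l$ and $\theta_l$ with
$$\alpha^i_l\le\sigma^i_l,\qquad\beta^i_l\le\sigma^i_l+\theta_l,\qquad\sum_i\sigma^i_l+p\theta_l\le bql.\tag{8}$$
Sufficiency follows by summation. For necessity, let $\theta_l$ be the $p$-th largest of the numbers $\beta^i_l-\alpha^i_l$, and put $\sigma^i_l=\max(\alpha^i_l,\beta^i_l-\theta_l)$.

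Let $\Gamma$ be the cone of all $(\lambda,\alpha,\beta,\sigma,\theta,a,b)$ satisfying (3), (7), (8) and $a,b\ge0$. By Lemmas 1 and 2, its projection on $(\lambda,a,b)$ is exactly the set of valid inequalities with $a,b\ge0$.

We bound the minors of the matrix of (3), (7), (8). The columns of $a$, of $b$ and of each $\theta_l$ have $\ell_1$-norms at most $nk^2$, $2nk^2$ and $2n$ respectively. Once these columns are removed, the $k$ rows containing $\sum_i\sigma^i_l$ have norm $n$. Every other row has one entry $1$, one entry $-1$ and zeros elsewhere, so those rows form a totally unimodular matrix. Expand a minor along the special columns and then along the $k$ special rows. This bounds its absolute value by
$$nk^2\cdot2nk^2\cdot(2n)^k\cdot n^k=N.$$

Appending unit rows preserves this bound. The intersection of $\Gamma$ with an orthant is pointed, and by Cramer's rule its extreme rays have integer generators with entries in $[-N,N]$. Such vectors therefore generate $\Gamma$. For each of them, a point of $L_{p,q}$ satisfies (5), and hence (2) by (7). Taking nonnegative combinations proves the lemma. □

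It remains to treat opposite signs. A *decomposition* of $y\in\Delta$ is a random vector $z\in[\![1,k]\!]^n$ with $\mathbb E\,y(z)=y$. Put $\nu_l=|\{i:z^i\ge l\}|$. The next proof combines two classical devices, laminar rounding and the comonotone coupling.

**Lemma 4** *Every decomposition of $y\in\Delta$ satisfies*
$$\Big(\sum_iY^i_l-j\Big)^+\le\mathbb E(\nu_l-j)^+\le\min_{|J|=j}\sum_{i\notin J}Y^i_l,\qquad\forall l\in[\![1,k]\!],\ \forall j\in[\![0,n]\!].$$
*One decomposition attains all the lower bounds, and one attains all the upper bounds.*

*Proof.* The lower bound is Jensen's inequality. The upper bound follows from $(\nu_l-j)^+\le|\{i\notin J:z^i\ge l\}|$.

Consider the polytope of all $y'\in\Delta$ with $\lfloor\sum_iY^i_l\rfloor\le\sum_iY'^i_l\le\lceil\sum_iY^i_l\rceil$ for every $l$. Its constraints are sums over two laminar families of cells: the columns, and the sets formed by rows $l,\dots,k$. The incidence matrix of a union of two laminar families is totally unimodular [12, Chapter 41]. So $y$ is a convex combination of integer points of this polytope. In that decomposition each $\nu_l$ stays between two consecutive integers, where $t\mapsto(t-j)^+$ is affine. All the lower bounds are thus attained.

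Next, take $\xi$ uniform on $(0,1]$ and $z^i=\max\{l:Y^i_l\ge\xi\}$. This is a decomposition, since $z^i\ge l$ if and only if $Y^i_l\ge\xi$. If $J$ indexes the $j$ largest numbers $Y^i_l$, then $(\nu_l-j)^+=|\{i\notin J:z^i\ge l\}|$ for every $\xi$. All the upper bounds are thus attained. □

**Theorem 5** *For all $n,k\ge2$ and $p,q\in[\![1,n]\!]$,*
$$R_{p,q}=\tilde R_{p,q}.$$

*Proof.* Lemma 1 gives one inclusion. Let $(y,h,g)\in\tilde R_{p,q}$. By Lemma 3, applied to $R_{p,q}$ and to $R_{q,p}$, this point satisfies every valid inequality with $ab\ge0$.

Let $[h^-,h^+]$ and $[g^-,g^+]$ be the ranges of the last two coordinates over the points of $R_{p,q}$ with first component $y$. The inequalities with $b=0$ and those with $a=0$ describe the two projections of $R_{p,q}$. Hence $h\in[h^-,h^+]$ and $g\in[g^-,g^+]$. Moreover,
$$h_p(z)=\sum_l(\nu_l-n+p)^+,\qquad g_q(z)=\sum_l\big(\nu_l-(\nu_l-q)^+\big),$$
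and $\mathbb E\nu_l$ depends only on $y$. Lemma 4 therefore shows that $(y,h^-,g^+)$ and $(y,h^+,g^-)$ both belong to $R_{p,q}$.

If (2) is valid and $a>0>b$, the first of these points gives $\langle\lambda,y\rangle\le ah^-+bg^+\le ah+bg$. The second point handles $a<0<b$. So $(y,h,g)$ satisfies every valid inequality. □

## 3 Separation problem

The description is very large, but it is the projection of a small system.

**Theorem 6** *The separation problem for $R_{p,q}$ can be solved in polynomial time. Moreover, $R_{p,q}$ has an extended formulation with at most $16nk$ inequalities, and every extended formulation has at least $n(k-1)$.*

*Proof.* To separate $v=(y,h,g)$, first test whether $y\in\Delta$. Then maximize $\langle\lambda,y\rangle-ah-bg$ over the points of $\Gamma$ with entries in $[-1,1]$, and do the same for $\mu(v)$ and $R_{q,p}$. Both linear programs have $O(nk)$ variables and constraints. A positive optimum gives a violated valid inequality. Otherwise $v\in R_{p,q}$ by Theorem 5.

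For $y\in\Delta$, consider the following system $F_{p,q}(v)$ in the additional variables $u\in\mathbb R^k$ and $x,w\in\mathbb R^{nk}$:
$$\begin{cases}
0\le x^i_l\le u_l,\quad 0\le w^i_l\le y^i_l,\quad\sum_ix^i_l=pu_l,\quad U_1=1,\quad X^i_1=W^i_1,\\[2pt]
h\ge\sum_{i,l}l\,w^i_l,\\[2pt]
g\ge q\sum_ll\,u_l+\sum_i\sum_{l\ge2}\big[(W^i_l-X^i_l)^++(Y^i_l-W^i_l-U_l+X^i_l)^+\big].
\end{cases}$$

Suppose that $v$ comes from an assignment $z$, and let $S$ and $l$ attain the minima in (6). Let $u$ be the $l$-th unit vector. Take $(x^i,w^i)=(u,y^i)$ for $i\in S$, and $(x^i,w^i)=(0,0)$ otherwise. This solves $F_{p,q}(v)$. By convexity, the system is solvable for every $v\in R_{p,q}$.

Conversely, take a solution of $F_{p,q}(v)$ and an element of $\Lambda_{p,q}$, with $\sigma,\theta$ as in (8). The left side of (5) is at most $\langle\alpha,y-w\rangle+\langle\beta,w\rangle+ah$. Put $u^i_l=u_l$. Summation by parts and (3) give
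$$\langle\beta,w-x\rangle\le b\sum_i\sum_{l\ge2}(W^i_l-X^i_l)^+,$$
$$\langle\alpha,y-w-u+x\rangle\le b\sum_i\sum_{l\ge2}(Y^i_l-W^i_l-U_l+X^i_l)^+,$$
while (8) gives
$$\langle\alpha,u-x\rangle+\langle\beta,x\rangle\le\sum_lu_l\Big(\sum_i\sigma^i_l+p\theta_l\Big)\le bq\sum_ll\,u_l.$$
Adding the three bounds yields $\langle\alpha,y-w\rangle+\langle\beta,w\rangle\le bg$. Hence $v\in L_{p,q}$.

By Theorem 5, the equations of $\Delta$ together with $F_{p,q}(v)$ and $F_{q,p}(\mu(v))$ describe $R_{p,q}$. Replace each positive part by a new variable with two lower bounds. Each system then has $4nk+4n(k-1)+2\le8nk$ inequalities.

Finally, a strictly decreasing chain of faces lifts to such a chain in any extension. So at least $\dim R_{p,q}\ge n(k-1)$ inequalities are needed. □

## 4 Facets of $R$

The system (1) has $n^{k-1}+k$ inequalities, with integer coefficients at most $k$ in absolute value. We show that $R$ behaves very differently.

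In this section $n\ge3$, and the rows are renumbered $0,\dots,K$ with $K=k-1$. Using the equations of $\Delta$, we write each inequality as
$$\sum_{i,t}D_i(t)\,y^i_t\le\gamma+ah+bg,\qquad D_i(0)=0.\tag{9}$$
Let $\operatorname{sl}(z)$ be its slack at the assignment $z$, and let $e_i$ be the $i$-th unit vector.

If the slack vanishes identically, evaluating it at $0$, $te_i$, $e_1+e_2$ and $(1,\dots,1)$ shows that all coefficients vanish. So $R$ has full dimension in $\Delta\times\mathbb R^2$. The valid inequalities (9) therefore form a pointed cone $\mathcal V$ whose extreme rays are the facets of $R$.

For $s\le t$, let $z(i,s,t)$ have entry $s$ in position $i$ and $t$ elsewhere. For $j\ne i$ we have
$$\operatorname{sl}(z(i,0,t))-\operatorname{sl}(z(j,0,t))=D_i(t)-D_j(t),\tag{10}$$
$$\operatorname{sl}(z(i,0,t)-e_j)-\operatorname{sl}(z(i,0,t))=D_j(t)-D_j(t-1)\qquad(t\ge1),\tag{11}$$
$$\operatorname{sl}(z(i,s,t))-\operatorname{sl}(z(i,0,t))=as-D_i(s).\tag{12}$$

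**Lemma 7** *Let $\gamma=0$ and let each $D_i$ be nondecreasing. Suppose that a function $\tau$ satisfies $D_i(t)\ge\tau(t)$ and $\sum_iD_i(t)=bt+\tau(t)$ for all $i,t$. Then*
$$\operatorname{sl}(z(i,s,t))=as-D_i(s)+D_i(t)-\tau(t).$$
*Inequality (9) is valid if $D_i(s)\le as$ for all $i,s$. It is also valid if $\tau(t)\le a$ for all $t$.*

*Proof.* The formula follows by substitution. Given any $z$, keep one minimal entry and raise all the others to $\max z$. This does not increase the slack, so only the points $z(i,s,t)$ need checking.

Under the first hypothesis their slacks are clearly nonnegative. Under the second, $a\ge\tau(0)=0$. For $s=0$ the slack is $D_i(t)-\tau(t)\ge0$. For $s\ge1$ we have $as\ge\tau(t)$ and $D_i(t)\ge D_i(s)$. □

**Theorem 8** *Let $n\ge4$ and $k\ge3$. The number of facets of $R$ lies between $2^{\lfloor n/3\rfloor(k-2)}$ and $2^{16nk}$. There is a facet such that, in every integer inequality defining it, the coefficient of $g$ is a nonzero multiple of $(n-2)^{k-2}$.*

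*Proof.* Distinct facets lift to distinct faces of the formulation in Theorem 6, which gives the upper bound.

Fix $m\ge1$ with $2m+1<n$. Choose $m$-element sets $S_1,\dots,S_{K-1}\subseteq[\![1,n]\!]$, any two consecutive ones being disjoint, and put $S_0=S_K=\emptyset$. Consider the equations
$$(n-1)\tau(t)+m\delta_{t+1}=t,\qquad\forall t\in[\![1,K]\!],\tag{13}$$
where $\tau(t)=\delta_1+\dots+\delta_t$ and $\delta_{K+1}=0$. Taking differences shows that their unique solution is given by
$$\delta_t=\frac{1-m\delta_{t+1}}{n-1-m}\quad(t=K,\dots,2),\qquad\delta_1=\frac{1-m\delta_2}{n-1}.$$
By downward induction, $0<\delta_t<1/m$ for $t\le K$. Set
$$D_i(t)=\begin{cases}\tau(t+1)&\text{if }i\in S_t,\\ \tau(t)&\text{otherwise,}\end{cases}\qquad\gamma=0,\qquad b=1,\qquad a=\max_{i,\ s\ge1}\frac{D_i(s)}s.$$
By (13) and Lemma 7, this inequality is valid. By Lemma 7 and (11), it is tight at the following points:

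- $z(i,0,t)$, for $t\in[\![0,K]\!]$ and $i\notin S_t$;
- $z(i,0,t+1)-e_j$, for $j\in S_t$ and $i\notin S_{t+1}\cup\{j\}$;
- $z(i,s,K)$, for a pair $(i,s)$ attaining the maximum that defines $a$.

Let $(D',\gamma',a',b')$ be tight at all these points. The origin gives $\gamma'=0$. By (10), the numbers $D'_i(t)$ with $i\notin S_t$ have a common value $\tau'(t)$. By (11), $D'_j(t)=\tau'(t+1)$ for $j\in S_t$. The first group of points now gives (13) for $\tau'$, with right side $b't$, so $D'=b'D$. The last point gives $a'=b'a$. Our inequality thus spans an extreme ray of $\mathcal V$ and defines a facet.

Since every $\delta_t$ with $t\le K$ is positive, the facet determines the sets $S_t$. For $m=\lfloor n/3\rfloor$, each set can be chosen in at least $\binom{2m}m\ge2^m$ ways. This proves the lower bound.

For $m=1$ and $i\notin S_1\cup S_2$,
$$D_i(2)-D_i(1)=\delta_2=\sum_{j=1}^{K-1}(-1)^{j-1}(n-2)^{-j},$$
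whose reduced denominator is $(n-2)^{K-1}$. Adding equations of $\Delta$ does not change differences within a column, so the last claim follows. □

For $n\ge4$ and $k\ge3$, the bound $\log N=O(k\log n)$ in Theorem 5 is therefore optimal up to a constant factor.

Universality theorems are known for three-way transportation polytopes [5] and local marginal polytopes [11]. The next result is of the same kind, but concerns the facets of $R$ through a face.

**Theorem 9** *Let $C$ be an integer $m\times r$ matrix with entries in $[-c,c]$, where $c\ge1$ is an integer, and let $\mathcal C=\{x\in\mathbb R^r_+: Cx=0\}$. There exist $n=O(m^2rc)$, $k\le m+r+2$ and an explicit set $T$ of assignments such that the inequalities of $\mathcal V$ tight on $T$ form a cone linearly isomorphic to $\mathcal C$. In particular, the facets of $R$ tight on $T$ correspond bijectively to the extreme rays of $\mathcal C$.*

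*Proof.* Append a zero row to $C$, and let $m$ now count this row too. For $\rho\in[\![1,m]\!]$, define positive integers $A_{\rho j}$ by
$$A_{\rho j}=C_{\rho j}-C_{\rho,j+1}+2c+1\quad(j<r),\qquad A_{\rho r}=C_{\rho r}+c+M+1,$$
where $M=\sum_\rho\sum_{j<r}A_{\rho j}$. Put $\tau_j=x_1+\dots+x_j$. Summation by parts shows that $\sum_jA_{\rho j}\tau_j-(Cx)_\rho$ does not depend on $\rho$. Because of the zero row, $Cx=0$ holds if and only if the $m$ numbers $\sum_jA_{\rho j}\tau_j$ are equal.

Let $K=m+r$. The assignment matrix has two special columns, numbered 1 and 2. For each pair $(\rho,j)$ it has $A_{\rho j}$ further columns, said to be of *type* $(\rho,j)$.

*The inequality attached to $x\in\mathcal C$.* Put $\tau(t)=0$ for $t\le m$ and $\tau(m+j)=\tau_j$. Let $\gamma=0$ and $a=\tau_r$, and let $b$ be the common value of the sums $\sum_jA_{\rho j}\tau_j$. For a column $i$ of type $(\rho,j)$, set
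$$D_i(t)=\begin{cases}0&\text{if }t<\rho,\\ \tau_j&\text{if }\rho\le t\le m+j,\\ \tau(t)&\text{if }t\ge m+j.\end{cases}$$
Finally, set $D_1(t)=\tau(t)$ and $D_2(t)=bt-\sum_{i\ge3}D_i(t)$. These coefficients depend linearly and injectively on $x$.

At each step $t=\rho\le m$, the sum $\sum_{i\ge3}D_i$ increases by $b$, so $D_2$ vanishes on $[\![0,m]\!]$. At step $m+j$ this sum increases by at most $Mx_j$, whereas $b\ge(M+1)\tau_r\ge(M+1)x_j$. Hence $D_2$ increases by at least $x_j$ at that step. All the $D_i$ are thus nondecreasing and at least $\tau$. Since $\sum_iD_i(t)=bt+\tau(t)$ and $\tau(t)\le a$, Lemma 7 shows that the inequality is valid.

*The set $T$.* By Lemma 7 and (11), the inequality is tight at the following points, which do not depend on $x$:

1. $z(1,0,t)$, for all $t$;
2. $z(2,0,t)$ for $t\le m$, and $z(i,0,t)$ for $i$ of type $(\rho,j)$ and $t\ge m+j$;
3. $z(1,0,t)-e_2$ for $1\le t\le m$, and $z(1,0,t)-e_i$ for $i$ of type $(\rho,j)$, $1\le t\le m+j$ and $t\ne\rho$;
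4. $z(i^*,1,K)$, for one column $i^*$ of type $(1,r)$.

Let $T$ be the set of these points.

*There are no other inequalities.* Let (9) be valid and tight on $T$. The origin gives $\gamma=0$. By group 3 and (11), $D_2$ vanishes on $[\![0,m]\!]$. For the same reason, if $i$ has type $(\rho,j)$, then $D_i$ vanishes below $\rho$ and is constant on $[\![\rho,m+j]\!]$. By group 2 and (10), $D_1$ vanishes on $[\![0,m]\!]$, and $D_i=D_1$ on $[\![m+j,K]\!]$.

So $D_1$ and the $D_i$ with $i\ge3$ have the form above, with $x_j=D_1(m+j)-D_1(m+j-1)$. Group 1 gives $\sum_{i\ge2}D_i(t)=bt$, which determines $D_2$. Its increments at $t=\rho\le m$ give $\sum_jA_{\rho j}\tau_j=b$, so $Cx=0$. Group 4 and (12) give $a=\tau_r$.

Finally, take $i$ of type $(1,1)$. By group 2 and (11), the slack at $z(i,0,m+j)-e_1$ is $x_j$. Validity gives $x\ge0$, so $x\in\mathcal C$. □

Every nonempty rational polytope is affinely isomorphic to some $\{x\ge0:Bx=d\}$ with $B,d$ integer. Its vertices correspond to the extreme rays of $\mathcal C$ for $C=(-d\mid B)$. Classifying the facets of $R$ through each face, for all $n$ and $k$, would therefore classify the vertices of all rational polytopes.

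**Corollary 10** *Let $n$, $k$ and a rational point $v$ be the input. Counting the facets of $R$ that contain $v$ is #P-hard. Deciding whether $v\in R$ is P-complete under logspace reductions.*

*Proof.* For $C=(-d\mid B)$ with entries in $\{0,\pm1\}$, the construction of Theorem 9 runs in logarithmic space. Let $\bar v\in R$ be the barycentre of the points given by $T$. A valid inequality is tight at $\bar v$ if and only if it is tight on $T$.

Let $B$ be the incidence matrix of a bipartite graph and $d=(1,\dots,1)$. The facets through $\bar v$ then correspond to the perfect matchings, and counting these is #P-hard [13].

Membership is in P by Theorem 6. Feasibility of $Bx=d$, $x\ge0$ is P-complete even with entries in $\{0,\pm1\}$, by the standard encoding of circuit evaluation [6, Appendix A.4]. Such a system is feasible if and only if $\mathcal C$ has a point with $x_1>0$. Equivalently, some valid inequality tight on $T$ has $D_1(m+1)>0$.

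Take a power of two $\varepsilon\le1/(2N|T|)$ of polynomial bit length. Obtain $v$ from $\bar v$ by moving mass $\varepsilon$ from $y^1_0$ to $y^1_{m+1}$. This lowers each slack by $\varepsilon D_1(m+1)$. An inequality of Theorem 5 that is not tight on $T$ has slack at least $1/|T|$ at $\bar v$ and satisfies $|D_1(m+1)|\le2N$, so it still holds at $v$. Hence $v\notin R$ if and only if the system is feasible. Since P is closed under complement, the claim follows. □

## 5 Variants

Write $z^{(1)}\le\dots\le z^{(n)}$ for the sorted entries of $z$.

**Corollary 11** *For $1\le r\le s\le n$, the convex hull of the points $(y(z),\,z^{(r)}+\dots+z^{(s)})$ has an extended formulation with at most $16nk$ inequalities. This covers every single order statistic.*

*Proof.* The last coordinate equals $h_s(z)+g_{n-r+1}(z)-\sum_{i,l}ly^i_l$. The polytope is therefore a linear image of $R_{s,n-r+1}$, and Theorem 6 applies. □

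A description as simple as (1) survives for monotone weights. Let $c_1\ge\dots\ge c_n$ be real numbers, and put $\omega(z)=\sum_jc_jz^{(n+1-j)}$ and $\Phi(m)=c_1+\dots+c_m$. The lower bounds below are the classical ones given by the Lovász extension [9].

**Theorem 12** *The convex hull of the points $(y(z),\omega(z))$ is defined by $y\in\Delta$ and*
$$\sum_{l=1}^k\sum_{j=1}^nc_jY_l^{\pi_l(j)}\ \le\ \omega\ \le\ \sum_{l=1}^k\Big[\Phi(m_l)+c_{m_l}\Big(\sum_iY^i_l-m_l\Big)\Big],$$
*for all permutations $\pi_1,\dots,\pi_k$ of $[\![1,n]\!]$ and all integers $n\ge m_1\ge\dots\ge m_k\ge1$.*

*Proof.* Extend $\Phi$ to the concave function $\Phi(t)=c_1t-\sum_{j<n}(c_j-c_{j+1})(t-j)^+$. Then $\omega(z)=\sum_l\Phi(\nu_l)$.

By Lemma 4, the largest value of $\mathbb E\,\omega$ over the decompositions of $y$ is $\sum_l\Phi(\sum_iY^i_l)$. By concavity this is the least of the right sides, attained at $m_l=\max(1,\lceil\sum_iY^i_l\rceil)$.

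By Lemma 4 again, the smallest value is the left side in which each $\pi_l$ sorts the numbers $Y^i_l$ in nonincreasing order. By the rearrangement inequality, this is the greatest of the left sides. □

The weights $(0,\dots,0,-1)$ give back the polytope $P$ of [3], up to the sign of $h$. The weights $(1,0,\dots,0,-1)$ give the polytope of the span $g-h$.

## 6 Conclusion

Theorem 5 extends the description of [3] from the lowest index alone to the lowest and highest indices together, and to arbitrary lower and upper partial sums. All these polytopes have extended formulations of size $\Theta(nk)$. The description is redundant, and Theorem 9 shows that the facets of $R$ are in general as complicated as the vertices of arbitrary rational polytopes. We do not know whether formulations of size $O(nk)$ still exist when three partial sums are appended.
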